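# Minimax Inference for Every Family of Contrasts across Many Gaussian Graphs with Shared Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much a shared sparsity pattern helps inference on an edge in multi-graph models. Consider $M$ Gaussian graphical models on $p$ nodes, with $n$ observations each, bounded spectra, and a union graph of degree at most $s$. Assume that $s\log p+\log M$ is at most a small multiple of $n$ and, for the lower bounds, that $p\ge s^{2+\eta}$. For any bounded family of linear contrasts of the edge across graphs, we show that the minimax simultaneous error has order
$$\frac{w}{\sqrt n}+\frac sn\left(r_2\sqrt{\log p}+r_\infty\log p\right),$$
where $w$ is the Gaussian width of the family and $r_2,r_\infty$ are its $\ell_2$ and $\ell_\infty$ radii. One procedure attains this rate for all families. It uses $s$ and the spectral bound, and takes polynomial time per contrast. When $s\log p+\log M=o(n)$, we obtain a necessary and sufficient condition for Gaussian approximation. If also $M\ge n$, intervals of classical width are valid for all but a vanishing fraction of the graphs, with no square-root sparsity condition. Finally, if $p\gg n$ and $Ms^3\gg n^2$, no single debiased vector estimates every unit contrast with root mean squared error $O(n^{-1/2})$, even when each contrast is estimable at that rate.

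*Key words and phrases:* Debiasing, Gaussian graphical models, Gaussian width, Minimax rate, Multi-graph models, Simultaneous inference.

## 1. Introduction

In a Gaussian graphical model, an edge is measured by an entry of the precision matrix. For one graph of degree $s$, the minimax error for this entry is $n^{-1/2}+s\log p/n$ when $p\ge s^{2+\eta}$ (Ren et al., 2015). Debiased confidence intervals (Ren et al., 2015; Janková and van de Geer, 2015) therefore face a barrier at $s\asymp\sqrt n/\log p$.

Many studies observe the same variables in a large number of tissues, subjects or sites. The edge weights vary, while the locations of the edges are largely shared. Joint estimators exploit this structure (Guo et al., 2011; Danaher et al., 2014). The scientific targets are often contrasts of an edge across graphs, such as averages, trends and differences between subgroups.

Zheng et al. (2026) debias a joint estimator one graph at a time and then take fixed contrasts of the result. Their Remark 2 points out that corrections of this kind use the other graphs only through the initial estimator, and leaves open how to bring the joint structure into the correction. We ask what the best possible use of that structure achieves.

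The closest earlier work is that of Ren et al. (2019), who allow $M$ to diverge. Their test based on a signed sum across graphs requires $n\gg s^2(M+\log p)^2/M$, and they give a minimality result for this requirement. Our threshold for signed sums agrees with theirs when $M=O(\log p)$. For larger $M$ it is $n\gg s^2\log p$, which is smaller by a factor $M/\log p$. Mitra and Zhang (2016) and Bellec and Romon (2021) give sufficient conditions for debiasing in group-sparse and multi-task regression. Li et al. (2023) obtain entry-wise minimax bounds when auxiliary precision matrices are numerically close to a target, which we do not assume.

Under the assumptions of Section 3, our contributions are the following.

1. We find the minimax rate for every bounded family of contrasts, with no logarithmic gap. Equivalently, we find it for every seminorm on the vector of edge weights.
2. We construct one estimator that is rate-optimal for all families at once. Each contrast is computed in polynomial time, without incoherence or minimum signal conditions.
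3. We characterize when Gaussian approximation is possible. For $M\ge\log p$, the barrier for entry-wise intervals on almost all graphs moves from $\sqrt n/\log p$ to $\sqrt{nM/\log p}$, within the range $s\log p+\log M=o(n)$.
4. We prove that for large $M$ and $p$ the correction must depend on the contrast. Debiasing once and then taking linear combinations is suboptimal, whatever debiasing method is used.

We use the following notation. For a bounded set $\mathcal C\subset\mathbb R^M$ of nonzero vectors and $g\sim N(0,\mathbf I_M)$, put
$$\|z\|_{\mathcal C}=\sup_{c\in\mathcal C}|c^\top z|,\qquad w=E\|g\|_{\mathcal C},\qquad r_2=\sup_{c\in\mathcal C}\|c\|_2,\qquad r_\infty=\sup_{c\in\mathcal C}\|c\|_\infty,$$
$$b=s\left(r_2\sqrt{\log p}+r_\infty\log p\right).$$
Note that $r_\infty\le r_2\le\sqrt{\pi/2}\,w$. We write $\|Z\|_{L^q}=(E|Z|^q)^{1/q}$, with outer expectation if needed, and $\|\cdot\|$ for the Euclidean or operator norm. Positive constants $C,\kappa$, and those implicit in $\asymp$, depend only on the spectral bound $K$ and, in lower bounds, on $\eta$.

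## 2. Methodology

For $m=1,\dots,M$, we observe independent $n\times p$ matrices $\mathbf X^{(m)}$ with i.i.d. rows $x^{(m)}_k\sim N(0,(\Theta^{(m)})^{-1})$. The union graph joins two nodes if the corresponding entry of some $\Theta^{(m)}$ is nonzero. The procedure takes as inputs a bound $s$ on its degree and a number $K$ such that all spectra lie in $[K^{-1},K]$.

Fix a pair of nodes, relabelled as $A=\{1,2\}$, and let $V=\{3,\dots,p\}$. The target is $c^\top\theta$, where $\theta_m=\Theta^{(m)}_{12}$. For $S\subset V$, let $Q_S^{(m)}$ project onto the orthogonal complement of the columns of $\mathbf X^{(m)}_S$, and write $\nu=n-|S|$.

### 2.1 Contrast-Weighted Selection

Take a response $j\in A$. For $i\in V\setminus S$, define the score
$$U_i^{(m)}(S)=\frac{\nu\,(u^\top\mathbf X_i^{(m)})^2-\|Q_S^{(m)}\mathbf X_i^{(m)}\|^2}{\nu(\nu-1)},\qquad u=\frac{Q_S^{(m)}\mathbf X_j^{(m)}}{\|Q_S^{(m)}\mathbf X_j^{(m)}\|}.\tag{2.1}$$
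Its mean is exactly zero when nodes $i$ and $j$ are conditionally independent given $S$. Hence noise cancels when the scores are summed over graphs.

Set
$$s_1=\lceil500K^{13}\rceil s,\qquad \varrho=1-\frac1{4K^4},\qquad \lambda_k=\varrho^k\|c\|_1.$$
Start from $S_0=\emptyset$. For $k=0,1,\dots$, as long as $\lambda_k\ge\|c\|_\infty/n$, do the following.

1. Let $J_k=\{i\in V\setminus S_k:\ \sum_m|c_m|U_i^{(m)}(S_k)\ge\lambda_k\}$.
2. If $|S_k|+|J_k|>s_1$, truncate $J_k$ to its first $s_1-|S_k|$ elements.
3. Put $S_{k+1}=S_k\cup J_k$.

Let $\widehat S(c)$ be the union of the final sets for $j=1$ and $j=2$. It is unchanged by rescaling $c$ or changing the signs of its entries.

### 2.2 Debiasing by Refitting

Define
$$\widehat\Gamma_m(S)=\frac1\nu\,\mathbf X_A^{(m)\top}Q_S^{(m)}\mathbf X_A^{(m)}.$$
Let $\widehat\theta_m(S)$ be $(1-3/\nu)[\widehat\Gamma_m(S)^{-1}]_{12}$, clipped to $[-2K,2K]$. Our estimator of $c^\top\theta$ is
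$$\widehat\psi(c)=\sum_{m=1}^Mc_m\,\widehat\theta_m\{\widehat S(c)\}.\tag{2.2}$$
No sample splitting is used. One evaluation takes $O\{Mnps\log(nM)\}$ arithmetic operations. The map $c\mapsto\widehat\psi(c)$ is not linear.

**Remark 1.** Refitting on a union of two selected sets follows Belloni et al. (2014). The selection step draws on simultaneous and stagewise matching pursuit (Tropp et al., 2006; Donoho et al., 2012) and on geometrically decreasing thresholds (Ndaoud, 2020). Zhang (2011) showed that greedy selection can succeed with $O(s)$ variables. What we add is the centered, contrast-weighted score and an analysis that is uniform in the weights.

## 3. Theoretical Results

Let $\mathcal U$ be the class of tuples $\Theta=(\Theta^{(1)},\dots,\Theta^{(M)})$ whose spectra lie in $[K^{-1},K]$ and whose union graph has maximum degree at most $s$.

**Assumption 3.1 (Shared Sparsity).** $\Theta\in\mathcal U$, where $K>1$ is fixed, $s\ge2$ and $p\ge3$.

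**Assumption 3.2 (Sample Size).** $s\log p+\log M\le\kappa_0n$ for a sufficiently small $\kappa_0=\kappa_0(K)>0$.

**Assumption 3.3 (Dimension).** $p\ge s^{2+\eta}$ for a fixed $\eta>0$.

The last assumption is used only for lower bounds. The class $\mathcal U$ is that of Ren et al. (2019). Unlike the class of Zheng et al. (2026), it constrains the union graph and does not bound the matrix $\ell_1$ norms.

The classical linear term and its variance factor are
$$L_m=\theta_m-\frac1n\sum_{k=1}^n(\Theta^{(m)}x_k^{(m)})_1(\Theta^{(m)}x_k^{(m)})_2,\qquad \tau_m^2=n\operatorname{Var}(L_m)=\Theta^{(m)}_{11}\Theta^{(m)}_{22}+\theta_m^2 .$$

**Theorem 3.1 (Uniform linear representation).** *Under Assumptions 3.1 and 3.2, for every bounded family $\mathcal C$,*
$$\Big\|\sup_{c\in\mathcal C}\big|\widehat\psi(c)-c^\top\theta-c^\top L\big|\Big\|_{L^2}\le\frac Cn\left(w\sqrt{s+\log M}+b\right).$$
*The same bound holds when the supremum also runs over all pairs of nodes.*

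**Theorem 3.2 (Minimax rate for every family).** *Under Assumptions 3.1–3.3, for every bounded family $\mathcal C$,*
$$\inf_{\psi}\ \sup_{\Theta\in\mathcal U}\Big\|\sup_{c\in\mathcal C}|\psi(c)-c^\top\theta|\Big\|_{L^2}\asymp\frac w{\sqrt n}+\frac bn .$$
*The infimum is over all estimators $\{\psi(c):c\in\mathcal C\}$, and the constants do not depend on $\mathcal C$. The estimator (2.2) attains the upper bound, for which Assumption 3.3 is not needed.*

The cost $b/n$ of not knowing the graph is thus, up to a constant, the cost for the single hardest contrast in the family. Multiplicity enters only through the parametric term. Table 1 gives examples.

| Family | Minimax rate |
|---|---|
| One contrast with $\lVert c\rVert_2=1$ | $n^{-1/2}+\frac sn(\sqrt{\log p}+\lVert c\rVert_\infty\log p)$ |
| The average over all graphs | $(nM)^{-1/2}+\frac sn\big(\sqrt{\log p/M}+\log p/M\big)$ |
| All pairwise differences, $M\ge2$ | $\sqrt{\log M/n}+s\log p/n$ |
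| The unit sphere | $\sqrt{M/n}+s\log p/n$ |
| All signed averages of $k$ graphs | $\sqrt{\log(eM/k)/n}+\frac sn\big(\sqrt{\log p/k}+\log p/k\big)$ |

Table 1: Special cases of Theorem 3.2.

**Remark 2.** Every nonzero seminorm on $\mathbb R^M$ has the form $\|\cdot\|_{\mathcal C}$. A minimizer $\bar\theta$ of $z\mapsto\sup_{\mathcal C}|\widehat\psi(c)-c^\top z|$ satisfies $\|\bar\theta-\theta\|_{\mathcal C}\le2\sup_{\mathcal C}|\widehat\psi(c)-c^\top\theta|$. So Theorem 3.2 also gives the minimax rate for $\theta$ in every seminorm. We make no computational claim for optimization over a large family.

For inference, let $\widehat\Omega=\widehat\Gamma_m\{\widehat S(e_m)\}^{-1}$, where $e_m$ is the $m$th coordinate vector, and put $\widehat\tau_m^2=\widehat\Omega_{11}\widehat\Omega_{22}+\widehat\Omega_{12}^2$. Fix $\alpha\in(0,1/2)$. Let $t_\alpha$ be the $(1-\alpha)$-quantile of $\|(\tau_mg_m)_m\|_{\mathcal C}$, and let $\widehat t_\alpha$ be the same function evaluated at $\widehat\tau$. Below, $s,p,M$ and $\mathcal C$ may depend on $n$.

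**Theorem 3.3 (Exact condition for Gaussian inference).** *Suppose that Assumption 3.1 holds and $s\log p+\log M=o(n)$. Put $\Lambda=b/(w\sqrt n)$.*

(i) *If $\Lambda\to0$, there are independent standard normal variables $g_m$, on an extension of the probability space, such that uniformly over $\mathcal U$,*
$$\sup_{c\in\mathcal C}\Big|\sqrt n\{\widehat\psi(c)-c^\top\theta\}-\sum_mc_m\tau_mg_m\Big|=o_p(w).\tag{3.1}$$

(ii) *If $\Lambda\to0$, then $\widehat t_\alpha/t_\alpha\to1$ in probability. For each fixed $\epsilon>0$, the intervals $\widehat\psi(c)\pm(1+\epsilon)\widehat t_\alpha/\sqrt n$, $c\in\mathcal C$, have simultaneous coverage at least $1-\alpha-o(1)$, uniformly over $\mathcal U$.*

(iii) *Suppose that Assumption 3.3 also holds. If $\Lambda\not\to0$, no estimator satisfies (3.1) uniformly over $\mathcal U$. If $\Lambda\to\infty$, no intervals with uniform asymptotic coverage at least $1-\alpha$ have maximal length $O_p(w/\sqrt n)$, even at identity precision matrices.*

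For one prespecified graph, Theorem 3.2 gives the single-graph rate, so the other graphs do not help in the worst case. However, this worst case cannot occur in many graphs at once. Let $\widetilde\theta_m=\widehat\theta_m\{\widehat S(\mathbf 1)\}$, where $\mathbf 1$ is the vector of ones.

**Corollary 3.1 (Entry-wise intervals beyond square-root sparsity).** *Suppose that Assumption 3.1 holds and $s\log p+\log M=o(n)$. Put*
$$\Lambda_0=\frac s{\sqrt n}\left(\sqrt{\frac{\log p}M}+\frac{\log p}M\right).$$
*If $\Lambda_0\to0$, then*
$$\sup_{\Theta\in\mathcal U}\frac1M\sum_{m=1}^M\Big|\Pr\big\{|\widetilde\theta_m-\theta_m|\le z_{1-\alpha/2}\widehat\tau_m/\sqrt n\big\}-(1-\alpha)\Big|\to0 .$$
*If $\Lambda_0\to\infty$ and Assumption 3.3 holds, any intervals with lengths bounded by a constant times $n^{-1/2}$ have worst-case average coverage at most $1/2+o(1)$.*

If $M\ge n$, the condition $\Lambda_0\to0$ already follows from $s\log p=o(n)$.

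## 4. Application to Differential Structure Detection

A comparison of two sets of graphs, or a trend along a covariate, corresponds to a single contrast.

**Corollary 4.1 (Differential edge inference).** *Suppose that Assumption 3.1 holds, $s\log p+\log M=o(n)$ and $\|c\|_2=1$. If $s(\sqrt{\log p}+\|c\|_\infty\log p)=o(\sqrt n)$, then uniformly over $\mathcal U$,*
$$\frac{\sqrt n\{\widehat\psi(c)-c^\top\theta\}}{(\sum_mc_m^2\widehat\tau_m^2)^{1/2}}\xrightarrow{d}N(0,1).$$

The single-graph condition $s\log p=o(\sqrt n)$ therefore suffices for each contrast of up to $e^{o(n)}$ graphs. The biases do not accumulate with $M$. The next result shows that this cannot be achieved by taking contrasts of one debiased vector.

**Theorem 4.1 (The correction must depend on the contrast).** *Under Assumptions 3.1–3.3, every estimator $\bar\theta$ with values in $\mathbb R^M$ satisfies*
$$\sup_{\|c\|_2=1}\ \sup_{\Theta\in\mathcal U}\|c^\top(\bar\theta-\theta)\|_{L^2}\ge\frac\kappa n\min\big\{(Ms^3)^{1/4},\sqrt p\big\}.$$
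*In contrast,*
$$\sup_{\|c\|_2=1}\ \sup_{\Theta\in\mathcal U}\|\widehat\psi(c)-c^\top\theta\|_{L^2}\le C\Big(\frac1{\sqrt n}+\frac{s\log p}n\Big).$$

For example, take $M=n$, $p=n^2$ and $s\asymp n^{2/5}$. Then $\widehat\psi$ has error $O(n^{-1/2})$ for each unit contrast, while every vector estimator has error at least of order $n^{-9/20}$ for some unit contrast. With $s=2$, $M=n^3$ and $p=n^2$, the lower bound is of order $n^{-1/4}$. The obstruction needs growing $M$, so it does not conflict with the fixed-contrast theorem of Zheng et al. (2026). Whether one estimator can be plugged into many functionals was studied in nonparametric models by Bickel and Ritov (2003).

## 5. Conclusion

Under shared sparsity, the difficulty of estimating a family of edge contrasts is determined by its Gaussian width and two radii. Contrast-weighted selection followed by refitting attains the optimal rate for every family, and some dependence of the correction on the contrast is necessary.

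The results concern Gaussian data with equal sample sizes and known bounds $s$ and $K$. The numerical constants in Section 2.1 were chosen for the proof and are not practical recommendations. Data-driven tuning and false discovery rate control are not treated here.

## Supplementary Material

### S1. Standard Facts

**(F1)** For independent standard normal $z_i$ and weights $a_i\ge0$, we have $|\sum a_i(z_i^2-1)|\le2\|a\|_2\sqrt x+2\|a\|_\infty x$ with probability at least $1-2e^{-x}$ (Laurent and Massart, 2000).

**(F2)** Gaussian concentration gives $\operatorname{Var}\|g\|_{\mathcal C}\le r_2^2$ and $\big\|\|g\|_{\mathcal C}\big\|_{L^q}\le w+Cr_2\sqrt q$. Hence the median of $\|g\|_{\mathcal C}$ is at least $\max(w-r_2,\,0.6r_2)\ge w/3$. By Anderson's inequality, the centered Gaussian measure of a symmetric convex set does not increase when the set is translated or the covariance is increased. We also use the contraction and Sudakov–Fernique inequalities (Ledoux and Talagrand, 1991).

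**(F3)** Let $\ell$ have independent standard Laplace coordinates. If $f$ is Lipschitz with $\|\nabla f\|_2\le r_2$ and $\|\nabla f\|_\infty\le r_\infty$ almost everywhere, then
$$\Pr\{f(\ell)>Ef(\ell)+C(r_2\sqrt x+r_\infty x)\}\le e^{-x}$$
(Bobkov and Ledoux, 1997).

**(F4)** A $\chi_n^2$ variable can be coupled with a standard normal $z$ so that $|\chi_n^2-n-\sqrt{2n}\,z|\le C(\log n+x)$ with probability at least $1-Ce^{-x}$, for all $x>0$ (Komlós et al., 1976).

Diagonalizing the quadratic form in $L_m$ gives
$$nL_m=\sum_{i=1}^2h_{mi}(\chi^2_{n,mi}-n),\qquad |h_{mi}|\le K,\qquad 2(h_{m1}^2+h_{m2}^2)=\tau_m^2,\tag{S.1}$$
with independent chi-square variables. Also $K^{-2}\le\tau_m^2\le2K^2$.

### S2. An Offset Maximal Inequality

Subtracting an offset to localize a supremum is in the spirit of Liang et al. (2015).

**Lemma S1.** *Let $\zeta_1,\dots,\zeta_M$ be independent and centered. Suppose that for some $a_m\ge0$, $\sigma\ge1$ and $C_0\ge1$,*
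$$\Pr\{|\zeta_m|>a_m+C_0(\sqrt{\sigma x}+x)\}\le C_0e^{-x}\qquad(x\ge1).$$
*Let $F(z)=\sup_{c\in\mathcal C}(|c^\top z|-2\sum_m|c_m|a_m)_+$. Then for $q\ge2$, with $C$ depending only on $C_0$,*
$$\|F(\zeta)\|_{L^q}\le C\big(w\sqrt{\sigma+\log M}+r_2\sqrt{\sigma q}+r_\infty q\big).$$

*Proof.* The function $F^q$ is convex. With independent random signs $\xi_m$, symmetrization gives
$$EF^q(\zeta)\le EF^q\big((2\xi_m|\zeta_m|)_m\big).$$
The map $t\mapsto EF^q((2\xi_mt_m)_m)$ is convex and even in each coordinate. It is therefore nondecreasing in each $t_m\ge0$.

Let $E_m=(g_m^2+g_m'^2)/2$ for independent standard normal $g_m,g_m'$, so that $E_m$ is standard exponential. By hypothesis, $|\zeta_m|$ is stochastically dominated by $a_m+C_0(\sqrt{\sigma x}+x)$ evaluated at $x=E_m+1+\log C_0$. This is at most $a_m+Y_m$, where
$$Y_m=C\{\sqrt\sigma(1+|g_m|+|g_m'|)+E_m\}.$$
The offset absorbs the $a_m$, because $F((2\xi_m(a_m+Y_m))_m)\le2\|(\xi_mY_m)_m\|_{\mathcal C}$.

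By Jensen's inequality, the $L^q$ norm of $\|\xi\|_{\mathcal C}$ is at most $\sqrt{\pi/2}$ times that of $\|g\|_{\mathcal C}$. Thus (F2) bounds the contribution of the terms containing $\sqrt\sigma$ by $C\sqrt\sigma(w+r_2\sqrt q)$.

The vector $\ell=(\xi_mE_m)_m$ has Laplace coordinates. It has the law of $(\sqrt{2E_m}\,g_m'')_m$ for an independent standard Gaussian vector $g''$. Contraction gives
$$E\|\ell\|_{\mathcal C}\le w\,E\max_m\sqrt{2E_m}\le Cw\sqrt{1+\log M}.$$
By (F3), passing to the $L^q$ norm adds at most $C(r_2\sqrt q+r_\infty q)$. ∎

### S3. Analysis of the Selection Step

We suppress $m$ when only one graph is involved, and write $X$ for one observation. Assumption 3.2 ensures that $n$ is large and that $\nu\ge n/2$ whenever $|S|\le2s_1$.

Put $\Omega=\Theta_{AA}$. Then
$$X_A=-\Omega^{-1}\Theta_{AV}X_V+\varepsilon,\qquad \varepsilon=\Omega^{-1}(\Theta X)_A\sim N(0,\Omega^{-1}),\tag{S.2}$$
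and $\varepsilon$ is independent of $X_V$. Fix $j\in A$, and let $\beta$ be the coefficient vector of $X_j$ on $X_V$. In every graph, $\beta$ is supported on the set $N$ of neighbours of $A$ in the union graph, and $|N|\le2s$.

For disjoint $S,J\subset V$, define
$$\delta_j(S)=\operatorname{Var}(X_j\mid X_S)-\operatorname{Var}(X_j\mid X_V),\qquad \rho_J=\operatorname{Cov}(X_J,X_j\mid X_S),$$
$$\mu(S,J)=\frac{\|\rho_J\|^2}{\operatorname{Var}(X_j\mid X_S)}.$$
The function $\mu(S,\cdot)$ is nonnegative and additive. We have
$$\delta_j(S)=\beta_{V\setminus S}^\top\operatorname{Cov}(X_{V\setminus S}\mid X_S)\beta_{V\setminus S},\qquad \delta_j(S)-\delta_j(S\cup J)=\rho_J^\top\operatorname{Cov}(X_J\mid X_S)^{-1}\rho_J .$$
All these conditional covariance matrices have spectra in $[K^{-1},K]$. Therefore
$$K^{-1}\sum_{i\notin S}\beta_i^2\le\delta_j(S)\le K\sum_{i\notin S}\beta_i^2,\tag{S.3}$$
$$K^{-2}\mu(S,J)\le\delta_j(S)-\delta_j(S\cup J)\le K^2\mu(S,J).\tag{S.4}$$
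Also $\delta_j(S)\le K$, and hence $\mu(S,J)\le K^3$.

**Lemma S2.** *For fixed disjoint $S,J$ of size at most $s_1$, the sum $U(S,J)=\sum_{i\in J}U_i(S)$ has mean $\mu=\mu(S,J)$, and*
$$\Pr\{n|U(S,J)-\mu|>n\mu/4+C(\sqrt{sx}+x)\}\le Ce^{-x}\qquad(x\ge1).$$

*Proof.* Regress $X_J$ on $(X_S,X_j)$. The coefficient of $X_j$ is $h=\rho_J/\operatorname{Var}(X_j\mid X_S)$, and the residual covariance satisfies $\Xi\preceq K\mathbf I$. Condition on $(\mathbf X_S,\mathbf X_j)$ and complete $u$ to an orthonormal basis of the range of $Q_S$. In this basis,
$$\nu U(S,J)=\|Q_S\mathbf X_j\|^2\|h\|^2+2\|Q_S\mathbf X_j\|\,h^\top z_0+\|z_0\|^2-\frac1{\nu-1}\sum_{k=1}^{\nu-1}\|z_k\|^2,$$
where the $z_k$ are i.i.d. $N(0,\Xi)$, independent of the conditioning variables.

The first term has law $\mu\chi^2_\nu$. The second is centered, and the means of the last two cancel. This proves the claim about the mean.

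By (F1) and the Gaussian tail bound, with probability at least $1-Ce^{-x}$,
$$\nu|U(S,J)-\mu|\le\mu(2\sqrt{\nu x}+2x)+2\sqrt{\mu(2\nu+3x)}\sqrt{2Kx}+C(\sqrt{|J|x}+x).$$
Since $\mu\le K^3$, the first two terms sum to at most $\nu\mu/4+Cx$. Multiply by $n/\nu\le2$. ∎

Define
$$\bar U=\sum_m|c_m|U^{(m)},\qquad \bar\mu=\sum_m|c_m|\mu^{(m)},\qquad G(S)=\sum_m|c_m|\delta_j^{(m)}(S),$$
$$\operatorname{Dev}(c)=\max_{S,J}\Big(|\bar U(S,J)-\bar\mu(S,J)|-\tfrac12\bar\mu(S,J)\Big)_+,$$
where the maximum is over disjoint sets of size at most $s_1$. The next lemma is deterministic.

**Lemma S3.** *Let $B=\max\{\operatorname{Dev}(c),\,s\|c\|_\infty/n\}$. The final set $S$ for response $j$ satisfies $G(S)\le648K^{11}B$.*

*Proof.* If $\lambda_0<B/s$, then $G(S)\le K\|c\|_1\le KB$. Otherwise, let $k_*$ be the last index with $\lambda_{k_*}\ge B/s$. Steps $0,\dots,k_*$ are all executed, and $\lambda_{k_*}<2B/s$.

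Write $G_k=G(S_k)$. By the definition of $B$,
$$\tfrac12\bar\mu-B\le\bar U\le\tfrac32\bar\mu+B .$$
Whether or not $J_k$ is truncated, (S.4) therefore gives
$$\lambda_k|J_k|\le\bar U(S_k,J_k)\le\tfrac32K^2G_k+B.\tag{S.5}$$

*Progress in one step.* Suppose that step $k$ is not truncated. Put
$$a_i=\sum_m|c_m|(\beta_i^{(m)})^2,\qquad F_k=\{i\notin S_k:a_i>4K^3\lambda_k\},\qquad T_k=\sum_ia_i\mathbf 1\{a_i\le4K^3\lambda_k\}.$$
Then $F_k\subset N$. By (S.3),
$$G(S_k\cup F_k)\le KT_k,\qquad \lambda_k|F_k|\le G_k/(4K^2).$$
The first inequality and (S.4) give $\bar\mu(S_k,F_k)\ge K^{-2}(G_k-KT_k)$. Every index in $F_k\setminus J_k$ has weighted score below $\lambda_k$, so
$$\bar\mu(S_k,F_k\setminus J_k)\le2\lambda_k|F_k|+2B\le G_k/(2K^2)+2B.$$
Subtracting, $\bar\mu(S_k,J_k)\ge G_k/(2K^2)-T_k-2B$. A further use of (S.4) yields
$$G_{k+1}\le\Big(1-\frac1{2K^4}\Big)G_k+T_k+2B\le\varrho^2G_k+T_k+2B.$$
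In terms of $y_k=G_k/\lambda_k$,
$$y_{k+1}\le\varrho y_k+2(T_k+2B)/\lambda_k,\qquad y_0\le K.\tag{S.6}$$

*Summation over steps.* Summing a geometric series separately for each $i\in N$ gives
$$\sum_{k\le k_*}\frac{T_k}{\lambda_k}\le\frac{2s\cdot4K^3}{1-\varrho}=32K^7s,\qquad \sum_{k\le k_*}\frac B{\lambda_k}\le4K^4s.$$
Suppose that $k\le k_*$ and that no earlier step was truncated. Then (S.6) and (S.5) imply
$$\sum_{i\le k}y_i\le4K^4(K+80K^7s)\le324K^{11}s,\qquad |S_{k+1}|\le490K^{13}s<s_1.$$
Truncation at step $k$ would give $|S_{k+1}|=s_1$, so it does not occur. By induction, these bounds hold at $k=k_*$. Later steps can only decrease $G$. Hence $G(S)\le y_{k_*}\lambda_{k_*}\le648K^{11}B$. ∎

From now on, put
$$q=s_1\log p,\qquad \mathcal R=w\sqrt{s+\log M}+b,\qquad \delta(S)=\delta_1(S)+\delta_2(S).$$
The family $\{(|c_m|)_m:c\in\mathcal C\}$ has the same radii as $\mathcal C$. Its width is at most $2w$, by the Sudakov–Fernique inequality applied after adjoining the origin.

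For fixed $(S,J)$, apply Lemma S1 to this family with $\zeta_m=n(U^{(m)}-\mu^{(m)})$, $a_m=n\mu^{(m)}/4$ and $\sigma=s$. Lemma S2 verifies the hypothesis. There are at most $p^{2s_1}=e^{2q}$ pairs $(S,J)$, so maximizing over them multiplies the $L^q$ bound by at most $e^2$. Hence $\|\sup_{\mathcal C}\operatorname{Dev}(c)\|_{L^q}\le C\mathcal R/n$. Lemma S3 and the monotonicity of $\delta_j$ now give
$$\Big\|\sup_{c\in\mathcal C}\sum_m|c_m|\,\delta^{(m)}\{\widehat S(c)\}\Big\|_{L^q}\le C\mathcal R/n.\tag{S.7}$$

### S4. Analysis of the Refitting Step

**Lemma S4.** *Fix $S$ with $|S|\le2s_1$, and let $D(S)=n\{\widehat\theta(S)-\theta-L\}$ in one graph. There is $\kappa_1\in(0,1]$ such that*
$$|ED(S)|\le K^2n\delta(S)+Cne^{-\kappa_1n/2},$$
$$\Pr\big\{|D(S)|>C(n\delta(S)+\sqrt{sx}+x)\big\}\le Ce^{-x}\qquad(x\ge1).$$
*Moreover, for $1\le x\le\kappa_1n$, with probability at least $1-Ce^{-x}$,*
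$$\|\widehat\Gamma(S)-\Omega^{-1}\|\le C\{\delta(S)+\sqrt{x/n}\}.\tag{S.8}$$

*Proof.* Let $\Gamma=\operatorname{Cov}(X_A\mid X_S)$ and $\delta=\delta(S)$. The matrix $\Gamma-\Omega^{-1}$ is positive semidefinite with trace $\delta\le2K$. Thus $\|\Gamma^{-1}-\Omega\|\le K^2\delta$.

*The mean.* The matrix $\nu\widehat\Gamma$ has the Wishart law $W_2(\nu,\Gamma)$. So $(1-3/\nu)\widehat\Gamma^{-1}$ has mean $\Gamma^{-1}$ and bounded second moment. The norm of a symmetric $2\times2$ matrix is controlled by its quadratic form at three fixed unit vectors. By (F1), the event $\mathcal E=\{\widehat\Gamma\succeq\mathbf I/(2K)\}$ therefore has probability at least $1-Ce^{-\kappa_1n}$. No clipping occurs on $\mathcal E$, and the Cauchy–Schwarz inequality gives the bound on $ED(S)$.

*The tail for $1\le x\le\kappa_1n$.* Let $\mathbf E$ be the $n\times2$ matrix of residuals from (S.2). Then $Q_S\mathbf X_A=Q_S(\mathbf R+\mathbf E)$, where the rows of $\mathbf R$ are copies of $E(X_A\mid X_V)-E(X_A\mid X_S)$. These rows have covariance $\Gamma-\Omega^{-1}$, and $\mathbf X_S,\mathbf R,\mathbf E$ are independent. Set
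$$\Delta_0=\mathbf E^\top\mathbf E/n-\Omega^{-1},\qquad \Delta_1=\widehat\Gamma-\mathbf E^\top\mathbf E/n.$$
For a unit vector $v\in\mathbb R^2$,
$$\nu\,v^\top\Delta_1v=\|Q_S\mathbf Rv\|^2+2(\mathbf Ev)^\top Q_S\mathbf Rv+\frac{|S|}n\|Q_S\mathbf Ev\|^2-\frac\nu n\|(\mathbf I-Q_S)\mathbf Ev\|^2.$$
The following bounds hold with probability at least $1-Ce^{-x}$. The first term is at most $5n\delta$. The second is at most $C\sqrt{n\delta x}$ in absolute value. The means of the last two cancel, and (F1) bounds their difference by $C(\sqrt{sx}+x)$. Applying (F1) also to $\Delta_0$, we get
$$n\|\Delta_1\|\le C(n\delta+\sqrt{sx}+x),\qquad \|\Delta_0\|\le C\sqrt{x/n}.$$
This proves (S.8), and shows that $\|\Delta_1\|\le C$.

With $\Delta=\Delta_0+\Delta_1$,
$$\widehat\Gamma^{-1}=\Omega-\Omega\Delta\Omega+\Omega\Delta\widehat\Gamma^{-1}\Delta\Omega,\qquad L=-[\Omega\Delta_0\Omega]_{12}.$$
On $\mathcal E$ it follows that $|D(S)|\le C(1+n\|\Delta_1\|+n\|\Delta_0\|^2)$. This is the required bound.

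*The tail for $x>\kappa_1n$.* Clipping gives $|D(S)|\le3Kn+n|L|$. By (S.1) and (F1), this is at most $Cx$ with probability at least $1-Ce^{-x}$. ∎

**Proof of Theorem 3.1.** The remainder equals $n^{-1}\sum_mc_mD_m\{\widehat S(c)\}$. For each fixed $S$, apply Lemma S1 to $\zeta_m=D_m(S)-ED_m(S)$, with $a_m=Cn\delta^{(m)}(S)$ and $\sigma=s$. Let $Z$ be the maximum of the resulting variables $F(\zeta)$ over the at most $e^{2q}$ sets with $|S|\le2s_1$. Then $\|Z\|_{L^q}\le C\mathcal R$. Simultaneously for all such $S$ and all $c\in\mathcal C$,
$$\frac1n\Big|\sum_mc_mD_m(S)\Big|\le C\sum_m|c_m|\delta^{(m)}(S)+\frac Zn+C\sqrt M\,r_2e^{-\kappa_1n/2}.$$
If $\kappa_0\le\kappa_1/2$, the last term is at most $Cr_2/n$. Take $S=\widehat S(c)$ and use (S.7). This proves the bound in $L^q$, and hence in $L^2$. A maximum over pairs of nodes costs a further factor of at most $p^{2/q}\le e$. ∎

### S5. Lower-Bound Construction and Proof of Theorem 3.2

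We extend the hidden-neighbour construction of Ren et al. (2015), also used by Cai and Guo (2017), by giving each graph its own amplitude.

Let $P_0$ be the law under identity precision matrices. Put $s'=s-1$, $p'=p-2$ and $\eta'=\eta/(2+\eta)$. Assumption 3.3 implies $s'^2/p'\le s^2/p\le p^{-\eta'}$.

For a sign $\sigma$, let $u=(e_1+\sigma e_2)/\sqrt2\in\mathbb R^p$. For $\gamma$ supported on $V$, define
$$\Theta_\gamma=(\mathbf I-\gamma u^\top)^\top(\mathbf I-\gamma u^\top),\qquad\text{so that}\qquad[\Theta_\gamma]_{12}=\sigma\|\gamma\|^2/2.$$
Its spectrum lies in $[K^{-1},K]$ if $\|\gamma\|\le\kappa_2:=\min(1/2,\,1-K^{-1/2})$. If the vectors $\gamma$ of all graphs are supported on one set $S$ of size $s'$, the union graph has degree at most $s$.

Given $S$ and $v\ge0$ with $s'v/n\le\kappa_2^2$, let $\gamma_i=\pm\sqrt{v/n}$ for $i\in S$, with independent uniform signs. Let $\mathcal L_S$ be the likelihood ratio of one graph's sample under this mixture, relative to the identity model.

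**Lemma S5.** *With $H=|S\cap S'|$, we have $1\le E_0\mathcal L_S\mathcal L_{S'}\le\cosh(3v)^H$. If $S,S'$ are independent uniform subsets of $V$ of size $s'$, then $Ee^{aH}\le\exp\{s'^2(e^a-1)/p'\}$ for $a\ge0$.*

*Proof.* With $Y=u^\top X$, the likelihood ratio of one observation under $\Theta_\gamma$ is $\exp(Y\gamma^\top X-Y^2\|\gamma\|^2/2)$. Integrating over $X_V$ and then over $Y$ gives
$$E_0\mathcal L_S\mathcal L_{S'}=E(1-2z)^{-n/2},\qquad z=\gamma^\top\gamma',\quad|z|\le1/4.$$
The variable $z$ is symmetric, so Jensen's inequality gives the lower bound.

Write $2z=\tanh t$, so that $|t|\le3|z|$. The average of the integrand over $\pm z$ is
$$(\cosh t)^{n/2}\cosh(nt/2)\le\cosh^2(nt/2)\le\cosh(3nz).$$
Its expectation is $\cosh(3v)^H$. The last claim is Hoeffding's (1963) comparison of hypergeometric and binomial variables. ∎

Now draw one uniform $S$, and use amplitude $v_m\le\log p$ and sign $\sigma_m$ in graph $m$. By Assumption 3.2, this prior is supported on $\mathcal U$. Under it, $\theta_m=\sigma_ms'v_m/(2n)$. Suppose that
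$$\sum_m\log\cosh(3v_m)\le\tfrac12\eta'\log p.\tag{S.9}$$
By Lemma S5, the mixture $P_1$ satisfies
$$1+\chi^2(P_1,P_0)\le\exp\{p^{-\eta'}(p^{\eta'/2}-1)\}\le e^{1/4}.$$
Hence
$$\operatorname{TV}(P_0,P_1)\le0.3,\qquad\text{and}\qquad\operatorname{TV}(P_0,P_1)\to0\ \text{ if }p\to\infty.\tag{S.10}$$

Given $c$, choose $\sigma_m$ with $\sigma_mc_m=|c_m|$. Since $\log\cosh x\le\min(x^2/2,x)$ for $x\ge0$, each of the following choices satisfies (S.9):

- $3v_m=\sqrt{\eta'\log p}\,|c_m|/\|c\|_2$ for all $m$;
- $3v_m=\frac12\eta'\log p$ at one coordinate maximizing $|c_m|$, and $v_m=0$ elsewhere.

Take $c\in\mathcal C$ nearly attaining $r_2$ or $r_\infty$, whichever contributes more to $b$. We obtain a prior satisfying (S.10) under which
$$c^\top\theta=d\quad\text{for a fixed number }d\ge\kappa b/n.\tag{S.11}$$

**Proof of Theorem 3.2.** *Upper bound.* By (S.1) and (F1), Lemma S1 applies to $\zeta_m=nL_m$ with $a_m=0$, $\sigma=n$ and exponent $2$. It gives $\big\|\|L\|_{\mathcal C}\big\|_{L^2}\le Cw/\sqrt n$. Combine this with Theorem 3.1.

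*The lower bound $b/n$.* By (S.10) and (S.11), any estimator of $c^\top\theta$ errs by at least $d/2$ with probability at least $0.35$ under $P_0$ or under $P_1$.

*The lower bound $w/\sqrt n$.* In graph $m$, let $X_2,\dots,X_p$ and $X_1+\theta_mX_2$ be independent standard normal. Then $\Theta^{(m)}_{12}=\theta_m$, and the model lies in $\mathcal U$ if $\|\theta\|_\infty\le\kappa_2$.

Give $\theta$ the prior $N(0,\mathbf I/n)$. The posterior is Gaussian with independent coordinates of variances $(n+\|\mathbf X_2^{(m)}\|^2)^{-1}$. For small $\kappa_0$, each of the events
$$\{\|\theta\|_\infty\le\kappa_2\},\qquad\{\max_m\|\mathbf X_2^{(m)}\|^2\le3n\}$$
has probability at least $0.95$. On the second event, the posterior covariance dominates $\mathbf I/(4n)$.

Let $y=w/(13\sqrt n)$. Given the data, the set of $\theta$ at which an estimator has loss at most $y$ lies in a $\|\cdot\|_{\mathcal C}$-ball of radius $2y$. On the second event, (F2) bounds its posterior probability by $\Pr(\|g\|_{\mathcal C}\le4w/13)\le1/2$. So with probability at least $0.4$, the model lies in $\mathcal U$ and the loss exceeds $y$. ∎

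### S6. Proofs of the Inference Results

**Proof of Theorem 3.3.** (i) Apply (F4) independently to the chi-square variables in (S.1). This gives independent standard normal $g_m$ such that $\zeta_m=nL_m-\sqrt n\,\tau_mg_m$ satisfies Lemma S1 with $a_m=0$ and $\sigma=\log^2n$. Thus
$$E\|\zeta\|_{\mathcal C}\le Cw(\log n+\sqrt{\log M})=o(w\sqrt n).$$
Together with Theorem 3.1, this proves (3.1).

(ii) Applying (S.7) to $\{e_1,\dots,e_M\}$ gives $\max_m\delta^{(m)}\{\widehat S(e_m)\}=o_p(1)$. Next use (S.8) with $x=2q+\log M+\sqrt n=o(n)$, and take a union bound over $m$ and $S$. It follows that, uniformly over $\mathcal U$,
$$\max_m|\widehat\tau_m/\tau_m-1|=o_p(1).\tag{S.12}$$
By Anderson's inequality, $\widehat t_\alpha/t_\alpha$ lies between the smallest and largest of the ratios $\widehat\tau_m/\tau_m$. It therefore tends to one. By (F2), $t_\alpha\ge w/(3K)$, so the error in (3.1) is $o_p(t_\alpha)$. The coverage claim follows.

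(iii) Pass to a subsequence on which $\Lambda$ is bounded below. Then $s\log p\to\infty$, so $p\to\infty$. The prior in (S.11) thus has $\operatorname{TV}(P_0,P_1)\to0$, and $\sqrt n\,d\ge\kappa\Lambda w$.

The Gaussian term in (3.1) has standard deviation at most $Cw$. If an estimator $\psi$ satisfied (3.1) uniformly, there would be $\epsilon_1>0$ such that, eventually,
$$P_0\{\psi(c)>d/2\}\le\tfrac12-\epsilon_1,\qquad P_1\{\psi(c)>d/2\}\ge\tfrac12+\epsilon_1.$$
This contradicts $\operatorname{TV}(P_0,P_1)\to0$.

Likewise, a uniformly valid interval for $c^\top\theta$ contains both $0$ and $d$ with $P_0$-probability at least $1-2\alpha-o(1)$. If $\Lambda\to\infty$, then $d\sqrt n/w\to\infty$, which proves the last claim. ∎

**Proof of Corollary 3.1.** Take $\mathcal C=\{\pm1/M\}^M$. Then $w=\sqrt{2/\pi}$, $r_2=M^{-1/2}$, $r_\infty=M^{-1}$, and $\widehat S(c)=\widehat S(\mathbf 1)$ for all $c\in\mathcal C$. Put $\epsilon_m=\sqrt n\,E|\widetilde\theta_m-\theta_m-L_m|$. Theorem 3.1 gives $M^{-1}\sum_m\epsilon_m\to0$.

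By Markov's inequality, the Berry–Esseen theorem and (S.12), the $m$th coverage error is at most $C\sqrt{\epsilon_m}+o(1)$, uniformly in $m$ and $\Theta$. Average over $m$ and use Jensen's inequality.

For the converse, take all $\sigma_m=1$ and
$$3v_m=\max\big\{\sqrt{\eta'\log p/M},\ \eta'\log p/(2M)\big\}.$$
This choice satisfies (S.9). Under $P_1$, all $\theta_m$ equal one number $d\ge\kappa\Lambda_0/\sqrt n$. Eventually no interval contains both $0$ and $d$. The average coverages under $P_0$ and $P_1$ therefore sum to at most $1+\operatorname{TV}(P_0,P_1)=1+o(1)$. ∎

**Proof of Corollary 4.1.** Apply (3.1) with $\mathcal C=\{c\}$, and use (S.12). ∎

### S7. Proof of Theorem 4.1

The upper bound is a case of Theorem 3.2. So is the lower bound when $M<s$, because then $(Ms^3)^{1/4}\le s$. Assume $M\ge s$. Let $r$ denote the maximal risk of $\bar\theta$ in the statement, which we may assume to be finite.

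We plant the hidden neighbours in a random subset of the graphs, as in submatrix detection (Butucea and Ingster, 2013; Knight and Chhor, 2026). Put
$$v=\frac1{3\sqrt{s'}},\qquad \pi=\sqrt{\frac{s'}{4M}}\le\frac12,\qquad a=\frac{\sqrt{s'}}{6n}.$$
Draw a uniform $S$ and independent $\omega_m\sim\text{Bernoulli}(\pi)$. If $\omega_m=1$, graph $m$ follows the construction of Section S5 with amplitude $v$ and positive sign. Otherwise it has identity precision matrix. The prior is supported on $\mathcal U$, and $\theta=a\omega$.

Condition on the parameters and apply the risk bound in the direction $\omega-\pi\mathbf 1$. Averaging over the prior gives
$$E(\omega-\pi\mathbf 1)^\top\bar\theta\ge aM\pi(1-\pi)-r\sqrt{M\pi}.\tag{S.13}$$

On the other hand, a change of measure gives $E(\omega_m-\pi)\bar\theta_m=E_0(\bar\theta_mW_m)$, where
$$W_m=\pi(1-\pi)\,E_S\Big[(\mathcal L_S^{(m)}-1)\prod_{k\ne m}(1-\pi+\pi\mathcal L_S^{(k)})\Big].$$
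By Lemma S5 and $H\le s'$,
$$0\le E_0\mathcal L_S\mathcal L_{S'}-1\le e^{H/(2s')}-1\le H/s'.$$
Independence of the graphs under $P_0$ now yields
$$E_0W_m^2\le\pi^2E\Big[\frac H{s'}\Big(1+\frac{\pi^2H}{s'}\Big)^{M-1}\Big]\le\frac{\pi^2}{s'}E(He^{H/4})\le\frac{\pi^2}{s'}E(e^H-1)\le C\pi^2\frac sp .$$
The last step uses Lemma S5 and $s'^2\le p'$.

Since $E_0\bar\theta_m^2\le r^2$, the Cauchy–Schwarz inequality bounds the left side of (S.13) by $CrM\pi\sqrt{s/p}$. Thus
$$\tfrac12aM\pi\le r\big(\sqrt{M\pi}+CM\pi\sqrt{s/p}\big),$$
and so
$$r\ge\kappa a\min\big\{\sqrt{M\pi},\sqrt{p/s}\big\}\asymp\frac1n\min\big\{(Ms^3)^{1/4},\sqrt p\big\}.\qquad∎$$
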